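# The Limits of Pairwise Plugin Methods for Metric Optimization of Black-Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

CWPlugin (Devic et al., 2025) adapts a black-box classifier with $m$ classes to a metric by examining two classes at a time. Its consistency guarantee assumes that the scores are exact posteriors and that the metric is linear diagonal. We study what remains possible when either assumption is dropped. We consider every method that sees its labeled data through the relative scores of $r$ classes at a time, with unlimited computation and no restriction on the classifier it returns.

Let $\Lambda=m/r^2\to\infty$. For arbitrary scores, every such method has a class-balanced instance on which its accuracy, macro F-measure and G-mean are at most $\Lambda^{-1+o(1)}$, although class weights achieve $1-o(1)$. For exact posteriors, it can be held to a $\Lambda^{-1/2+o(1)}$ fraction of the best G-mean. Methods returning randomized classifiers match the first exponent for accuracy and G-mean, and also match the second. Finally, the optimal worst-case accuracy regret against class weights is $\exp(-\Theta(1+r^2/m))$ for all $2\le r<m$.

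## 1 Introduction

Suppose that a practitioner receives class probabilities from a model that cannot be retrained, and wants to improve a metric by giving each class a weight. Searching over all $m$ weights jointly is expensive. The CWPlugin method of Devic et al. (2025) instead fixes a reference class and tunes each other class against it, using only the examples from those two classes.

Devic et al. prove consistency when the model outputs the true conditional probabilities and the metric is a weighted accuracy. Their experiments go beyond both assumptions, with shifted models and metrics such as F-measure and G-mean. They take the results as evidence that a *local* method may be able to replace a *global* one. Many improvements are possible within this approach: a better reference class, all pairs of classes, triples, or a richer decision rule. This leads to our question.

> *If a post-processing method examines only **$r$ classes at a time**, how close can it come to the best class weights?*

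**Contributions.** The answer is governed by $\Lambda=m/r^2$. The table gives worst-case results, with $o(1)$ terms vanishing as $\Lambda\to\infty$.

| Scores | Quantity | Limit for every method | Achievable |
|---|---|---|---|
| Arbitrary | Fraction of optimal accuracy or G-mean, $\Lambda\ge1$ | $\Lambda^{-1+o(1)}$ | $\Lambda^{-1}/12$ |
| Exact posteriors | Fraction of optimal G-mean, $\Lambda\ge 1$ | $\Lambda^{-1/2+o(1)}$ | $\Lambda^{-1/2}/57$ |
| Arbitrary | Accuracy regret, $r<m$ | $\Omega(e^{-O(1/\Lambda)})$ | $O(e^{-\Omega(1/\Lambda)})$ |

The first two rows are the main results (Section 3.2). Both lower bounds come from one recursive construction. In the first, the optimum is $1-o(1)$, while for $r=2$ the method's accuracy is within a factor $m^{o(1)}$ of random guessing. The matching methods in these two rows return randomized classifiers. The third row shows that about $\sqrt m$ classes must be examined together to make the regret small (Section 3.3).

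All our bounds concern information. The lower bounds need no complexity assumption, and we make no running-time claim for the upper bounds.

### 1.1 Related Work

Tuning class weights goes back at least to Lachiche and Flach (2003). Bourke et al. (2008) show that the cost-sensitive problem is NP-complete, and Landgrebe and Duin (2007) propose pairwise approximations. The restricted classifiers used by CWPlugin come from metric elicitation (Hiranandani et al., 2019) and also appear in Hiranandani et al. (2021, Appendix F). Narasimhan et al. (2022) give consistent algorithms for G-mean and other nonlinear metrics using full confusion matrices. Zheng et al. (2018) extrapolate accuracy from subsets of classes when the classes are randomly sampled. We know of no earlier worst-case lower bound for local post-processing.

The closest mathematical work is approximate inclusion–exclusion. Linial and Nisan (1990) show that $r$-wise intersections determine the probability of a union of $m$ events to within a factor $\Theta(m/r^2)$ when $r\le\sqrt m$. Kahn et al. (1996) and Buhrman et al. (1999) treat the small-error regime. The rates and polynomials in Section 3.3 are adapted from this literature. Its lower bounds concern *estimating one probability*. We must also rule out *finding a good classifier*, which could be possible without estimating any metric value. Driving the accuracy of every output classifier nearly to chance requires a new construction.

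We borrow several tools. Lemma 7 is a dual form, with added control of marginals, of the bound on fractional block sensitivity by squared degree. Its proof uses the promise-OR composition of Anshu et al. (2021), symmetrization (Minsky and Papert, 1969), and the interpolation nodes of Špalek (2008). The Cauchy–Schwarz step in our G-mean upper bound follows the usual analysis of sampling from the posterior (cf. Barnum and Knill, 2002).

## 2 Preliminaries

An *instance* is a finitely supported distribution over pairs $(b,y)$. Here $b\in\Delta([m])$ is the black-box prediction and $y\in[m]$ is the label. The instance is *balanced* if $y$ is uniform, and *exact* if $\Pr[y=k\mid b]=b_k$ for all $k$.

A *classifier* $h$ predicts class $j$ with probability $h_j(b)$. For $w\in(0,\infty)^m$, the re-weighed classifier $h^w$ predicts $\arg\max_k w_kb_k$, with ties broken by index.

**Metrics and Confusion Matrices.** Let $\mathbf C^h_{ij}=\mathbb E[\mathbf 1\{y=i\}h_j(b)]$ and $\mathrm{rec}_k(h)=\mathbf C^h_{kk}/\Pr[y=k]$. Accuracy, macro F-measure and G-mean are

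$$\mathrm{acc}(h)=\sum_k \mathbf C^h_{kk},\qquad F(h)=\frac1m\sum_k\frac{2\mathbf C^h_{kk}}{\sum_j(\mathbf C^h_{kj}+\mathbf C^h_{jk})},\qquad G(h)=\Big(\prod_k\mathrm{rec}_k(h)\Big)^{1/m}.$$

For $F$ and $G$ we assume that every class has positive probability. For a metric $f$, put $\mathrm{OPT}_f=\max_w f(h^w)$. The *regret* of $h$ is $\mathrm{OPT}_f-f(h)$.

**Definition 1 (Local method).** The *$r$-view* of an instance consists of the probabilities

$$\Pr\big[y=k,\ b_R/\|b_R\|_1=a\big]$$

for all $R\subseteq[m]$ with $|R|\le r$, all $k\in R$, and all vectors $a$, with $0/0=0$. An *$r$-local method* knows the metric, receives the $r$-view and a random seed, and returns any classifier.

The view determines the confusion matrix of every classifier that uses only the relative scores within $R$, evaluated on examples with labels in $R$. Thus CWPlugin is $2$-local for any choice of reference class. Evaluating its restricted classifiers on all examples would make it $3$-local. The classifier that a local method returns may use the entire vector $b$.

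Throughout, $r\ge2$ and $\Lambda=m/r^2$. Every $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in $r$ and in the method.

Our lower bounds use *list instances*, in which $b$ is uniform on a set $S$ containing $y$. We write $h(S)$ for $h(b)$. The $r$-view then consists of the probabilities $\Pr[y=k,\ S\cap R=U]$ for $k\in U\subseteq R$, and $h^w$ predicts a member of $S$ of largest weight.

## 3 Re-weighing Predictions from Local Information

We begin with a small example and then state the general results. Their proofs are in Appendix A.

### 3.1 A Pairwise Example

**Example 2.** Split $m=2s\ge4$ classes into halves $A$ and $B$, and draw $y$ uniformly.

- If $y\in A$, let $S=\{y,j\}$ for a uniform $j\in B$.
- If $y\in B$, let $S=\{y\}\cup A$ with probability $1/s$, and $S=\{y\}$ otherwise.

Weights favoring $A$ have error $1/m$. Now exchange the roles of $A$ and $B$. In both instances, each class on the side opposite to $y$ appears with probability $1/s$, so the $2$-views agree. Lists of size two have total probability $1/2$ and carry opposite labels in the two instances. Every pairwise method therefore has expected error at least $1/4$ on one of them.

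Pairwise statistics cannot tell whether the rivals of a class appear on many different examples or all together on a few. The main construction repeats this ambiguity at many scales.

### 3.2 Analysis

We first drop the assumption that the scores are exact.

**Theorem 3.**

(a) *Let $f\in\{\mathrm{acc},F,G\}$. For every $r$-local method there is a balanced instance on which some $w\in\{1,2\}^m$ has $f(h^w)\ge1-o(1)$, while the method's output $H$ has*
$$\mathbb E f(H)\le\Lambda^{-1+o(1)}.$$

(b) *If $\Lambda\ge1$ and $f\in\{\mathrm{acc},G\}$, some $r$-local method returns a randomized classifier $h$ with $f(h)\ge\mathrm{OPT}_f/(12\Lambda)$ on every instance.*

Next we keep exact scores and drop linearity of the metric. Exact scores halve the exponent, but a polynomial loss remains.

**Theorem 4.**

(a) *For sufficiently large $\Lambda$ and every $r$-local method, there is an exact instance with $\mathrm{OPT}_G\ge\Lambda^{-1/2}/4$ on which the output $H$ has*
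$$\mathbb E\,G(H)\le\Lambda^{-1/2+o(1)}\,\mathrm{OPT}_G.$$

(b) *If $\Lambda\ge1$, some $r$-local method returns, on every exact instance, a randomized classifier $h$ with $G(h)\ge G(h^*)/(57\sqrt\Lambda)$ for all classifiers $h^*$.*

An $r$-local method is also $r'$-local for $r'\ge r$, so we may apply Theorem 4(a) with $\Lambda$ near a large constant. Hence, even for exact scores, the worst-case *additive* G-mean regret is at least an absolute constant whenever $r\le c\sqrt m$, for an absolute $c>0$.

**The Construction.** We place groups of classes at the leaves of a tree and secretly mark a small fraction of the nodes. Almost all rivals of the true label come from marked subtrees. Lowering the weights in those subtrees therefore gives a nearly perfect classifier. We then arrange two further properties. No $r$ classes reveal whether a subtree is marked. Also, without the marks, a branch of rivals is hard to distinguish from the branch containing the label.

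Sampling fluctuations could in principle reveal more than the population view. The lower bounds survive this.

**Proposition 5.** *Theorems 3(a) and 4(a) also hold for methods that receive the $r$-view of the empirical distribution of $n$ i.i.d. examples, for every $n\ge n_0(m,r)$. Performance is measured on the population, which belongs to a finite family independent of $n$.*

### 3.3 Examining More Classes at a Time

Let $K(m,r)$ be the infimum of all $K$ such that some $r$-local method has expected error at most $K(1-\mathrm{OPT}_{\rm acc})$ on every instance.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following hold for $2\le r<m$.*

(a) *For every metric that is $1$-Lipschitz in the entrywise $\ell_1$ norm of the confusion matrix, some $r$-local method returns weights with regret at most $Ce^{-c/\Lambda}$ on every instance.*

(b) *Every $r$-local method has expected accuracy regret at least $ce^{-C/\Lambda}$ on some instance.*

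(c) $c\Lambda e^{-C/\Lambda}\le K(m,r)-1\le C\Lambda e^{-c/\Lambda}$.

For $\epsilon$ below an absolute constant, guaranteeing accuracy regret $\epsilon$ thus requires, and is possible with,
$$r=\Theta\big(\min\{m,\sqrt{m\log(1/\epsilon)}\}\big).$$

## 4 Limitations and Conclusions

Our instances are discrete and worst-case, and the constants are large. They do not contradict the good performance of CWPlugin on tasks with few classes. They show that refining the pairwise search cannot give a general guarantee of near-optimality.

Definition 1 uses relative scores, as CWPlugin does. Raw probabilities can carry global information through their normalization. The accuracy bound in Theorem 3(a) still holds, apart from balance, if raw scores are revealed. To see this, add $m$ classes that never occur, give them weight $1/2$, and encode $S$ as $(\mathbf 1_S,\mathbf 1_{[m]\setminus S})/m$. Each score then depends on one membership bit. We do not know the corresponding statement for Theorem 4.

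It also remains open to remove the $o(1)$ from the exponents, and to determine the ratio for macro F-measure with exact scores.

## A Proofs

We write $\mathrm{Ch}_\ell$ for the Chebyshev polynomial defined by $\mathrm{Ch}_\ell(\cos x)=\cos \ell x$. It satisfies $|\mathrm{Ch}_\ell'|\le\ell^2$ on $[-1,1]$ and $\mathrm{Ch}_\ell(1+x)\ge1+\ell^2x$ for $x\ge0$. Inequalities between measures are pointwise, and $\|\sigma\|=\sum_T|\sigma(T)|$.

### A.1 Hiding a Random Set

The *marginals* of a measure $Q$ on subsets $T$ of a finite set $V$ are the numbers $Q(j\in T)$ for $j\in V$.

**Lemma 7.** *Let $r\ge1$, and let $Q$ be a probability measure with marginals at most $p$. There is a signed measure $\sigma$ on nonempty subsets of $V$ such that:*

1. *$\sigma(T\supseteq U)=Q(T\supseteq U)$ whenever $1\le|U|\le r$;*
2. *$\|\sigma\|\le360r^2p$;*
3. *$|\sigma|$ has marginals at most $50p$.*

*Proof.* Any mass that $\sigma$ puts on $\emptyset$ can be deleted at the end. By rational approximation and compactness, we may assume that $Q$ is uniform on a sequence of sets $T_1,\dots,T_N$ and that $p=k/N$, where $k$ is the largest number of these sets containing one element. If $k=0$, take $\sigma=0$.

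Otherwise put $\ell=\lceil\pi\sqrt k/2\rceil\in[2,3\sqrt k]$ and $n=r\ell$, so that $n^2/N\le9r^2p$. If $N<n^2$, then $\sigma=Q$ works. Assume that $N\ge n^2$.

*A polynomial family of laws.* Let $\kappa=1-\cos(\pi/\ell)\le\pi^2/(2\ell^2)\le2/k$, and define
$$\gamma(x)=\tfrac12\big(1-\mathrm{Ch}_\ell(1-\kappa x)\big).$$
Then $\gamma(0)=0$, $\gamma(1)=1$, and $0\le\gamma(x)\le\min\{1,2.5x\}$ on $[0,k]$.

For $u\in\{0,\dots,N\}$, define a law $\nu_u$ as follows. Choose a uniform $u$-element set $I\subseteq[N]$ and let $x_j=|\{i\in I:j\in T_i\}|$. Then include each $j$ in $T$ independently with probability $\gamma(x_j)$. We have $\nu_0=\delta_\emptyset$ and $\nu_1=Q$, and the marginals of $\nu_u$ are at most $2.5up$.

For $1\le|U|\le r$, the product $\prod_{j\in U}\gamma(x_j)$ has degree at most $n$ in the indicators $\mathbf 1\{i\in I\}$. A product of $t$ distinct indicators has mean $\binom ut/\binom Nt$. Hence $\nu_u(T\supseteq U)$ is a polynomial in $u$ of degree at most $n$. It vanishes at $0$, so it equals $uP_U(u)$ with $\deg P_U<n$.

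*Interpolation.* Put $M=\lfloor N/n^2\rfloor\ge N/(2n^2)$ and
$$X=\{2M\}\cup\{Mj^2:1\le j\le n\}\subseteq[N].$$
Let $(B_u)_{u\in X}$ be the Lagrange basis on $X$. All nodes are at least $1$, so $|B_u(1)|\le|B_u(0)|$. The product formula gives

$$|B_{Mj^2}(0)|=\frac{2}{|j^2-2|}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le\frac4{|j^2-2|},$$

$$|B_{2M}(0)|=\prod_{j=1}^n\frac{j^2}{|j^2-2|}\le2\prod_{j\ge3}\frac{j^2}{j^2-4}=12.$$

Since $\sum_{j\ge1}1/|j^2-2|\le2$, we get $\sum_u|B_u(1)|\le20$. Define
$$\sigma=\sum_{u\in X}\frac{B_u(1)}u\,\nu_u.$$
Property 1 is the identity $\sum_uB_u(1)P_U(u)=P_U(1)$. Also $\|\sigma\|\le20/M\le360r^2p$, and the marginals of $|\sigma|$ are at most $20\cdot2.5p$. ∎

**Corollary 8.** *If in addition $8r^2p\le1$, there are probability measures $\mathrm{On}$ and $\mathrm{Off}$ such that:*

1. *$T\cap R$ has the same law under both whenever $|R|\le r$;*
2. *$\mathrm{On}\ge Q/51$ and $\mathrm{Off}(T\ne\emptyset)\le8r^2p$;*
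3. *both have marginals at most $p$.*

*Proof.* Write $\sigma=\sigma^+-\sigma^-$. The measures $(Q+\sigma^-)/51$ and $\sigma^+/51$ have mass at most $46/51$. Add mass at $\emptyset$ to make them probability measures, called $\mathrm{On}$ and $\mathrm{Off}$ respectively. They agree on the events $\{T\supseteq U\}$ for $|U|\le r$, which gives property 1 by inclusion–exclusion. The other properties follow from Lemma 7. ∎

Because the marginals do not grow, we can apply this corollary recursively.

### A.2 Full Analysis of the Tree Construction

**Parameters.** Fix $\theta\in\{1,1/2\}$, let $\Lambda$ be large, and set
$$d=\lceil\sqrt{\ln\Lambda}\rceil,\quad \rho=(\ln\Lambda)^{-2},\quad q=\lfloor\Lambda^{\theta/(d+2)}\rfloor,\quad g=q^d,\quad s=\lfloor m/g\rfloor.$$
Define also
$$\alpha=\frac9g\Big(\frac{51}\rho\Big)^d,\qquad\beta=3\rho d,\qquad\delta=\frac{8dqr^2}s.$$
We have $q^2g\le\Lambda^\theta$ and $s\ge m/(2g)$, so $\delta\le(16d/q)\Lambda^{\theta-1}$. Moreover $d/q\to0$, $(51/\rho)^d=\Lambda^{o(1)}$ and $\beta\ln\Lambda\to0$. Therefore

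$$g=\Lambda^{\theta-o(1)},\quad\alpha=\Lambda^{-\theta+o(1)},\quad\delta=o(\Lambda^{\theta-1}),\quad\beta=o(1),\quad g^\beta=1+o(1).\tag{1}$$

In particular $8r^2/s\le1$.

**The tree.** Partition $[m]$ into $g$ groups of size $s$ or $s+1$. Place them at the leaves of the complete $q$-ary tree of depth $d$, and let $V_v$ be the set of classes under node $v$. We define laws on subsets of $V_v$ from the leaves upward.

- At a leaf, $Q_v$ is the law of a uniform singleton of $V_v$.
- Given $Q_v$, take $\mathrm{On}_v$ and $\mathrm{Off}_v$ from Corollary 8 with $p=1/s$. Put $M_v=\rho\,\mathrm{On}_v+(1-\rho)\,\mathrm{Off}_v$.
- At an internal node, $Q_v$ is the law of the union of independent sets $T_{v'}\sim M_{v'}$, one for each child $v'$.

The children cover disjoint sets of classes, so all marginals remain at most $1/s$. By Corollary 8,
$$Q_v\le(51/\rho)M_v.\tag{2}$$

**The instances.** Let $\omega$ be a set of *marked* non-root nodes. None of the laws above depends on $\omega$. A class is *clean* if the path from the root to its leaf contains no marked node. Let $\mathrm{Sib}(y)$ be the set of the $d(q-1)$ nodes that lie off the path of $y$ and whose parent lies on it.

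Define a law $\mathcal L_y^\omega$ on lists. With probability $1/g$, take $S=\{y\}$. Otherwise take
$$S=\{y\}\cup\bigcup_{v\in\mathrm{Sib}(y)}T_v,\tag{3}$$
where independently $T_v\sim\mathrm{On}_v$ for marked $v$ and $T_v\sim\mathrm{Off}_v$ for unmarked $v$. The balanced instance $D^\omega$ draws $y$ uniformly and then draws $S\sim\mathcal L_y^\omega$. Write $\mathrm{acc}_\omega$ for accuracy on $D^\omega$.

**Lemma 9.**

1. *For every $y$ and $|R|\le r$, the law of $S\cap R$ under $\mathcal L_y^\omega$ does not depend on $\omega$.*
2. *Under $\mathcal L_y^\omega$, the set $S\setminus\{y\}$ contains a clean class with probability at most $\delta$.*
3. *For every random classifier $H$, there is an $\omega$ with at most $\beta m$ unclean classes and $\mathbb E\,\mathrm{acc}_\omega(H)\le\alpha$.*

*Proof.* Part 1 follows from Corollary 8 and independence of the sets $T_v$.

Every class under a marked node is unclean. A clean rival can therefore appear only if $T_v\neq\emptyset$ for an unmarked $v\in\mathrm{Sib}(y)$. A union bound proves part 2.

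For part 3, mark each non-root node independently with probability $\rho$. After averaging over the marks, the sets $T_v$ in (3) are independent with laws $M_v$. For a node $v$ on the path of $y$, let $\bar{\mathcal L}_{y,v}$ be the resulting law of the intersection of (3) with $V_v$. We claim that, if $v$ has height $i$,
$$\bar{\mathcal L}_{y,v}\le2s\,(51/\rho)^i\,Q_v.$$

At the leaf, this says $\delta_{\{y\}}\le2sQ_v$, which holds since $|V_v|\le2s$. At an internal node, both laws are products over the children. Their factors agree except at the child $v'$ on the path, where they are $\bar{\mathcal L}_{y,v'}$ and $M_{v'}$. The induction hypothesis and (2) prove the claim.

The measure $Q_{\rm root}$ does not depend on $y$. Extend a classifier $h$ arbitrarily to the empty list. Then
$$\mathbb E_\omega\mathrm{acc}_\omega(h)\le\frac1g+\frac{2s}m\Big(\frac{51}\rho\Big)^d\,\mathbb E_{S\sim Q_{\rm root}}\sum_yh_y(S)\le\frac\alpha3.$$
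The same bound holds after averaging over $H$. The expected fraction of unclean classes is at most $\rho d=\beta/3$. By Markov's inequality, each of the two requirements fails with probability at most $1/3$, so some $\omega$ satisfies both. ∎

**Proof of Theorem 3(a).** Take $\theta=1$. All the instances $D^\omega$ have the same $r$-view, so the law of the output $H$ does not depend on $\omega$. Choose $\omega$ by Lemma 9(3).

On a balanced instance, accuracy is the mean recall, so $G\le\mathrm{acc}$. Each denominator in $F$ is at least $1/m$, which gives
$$1-2(1-\mathrm{acc})\le F\le2\,\mathrm{acc}.\tag{4}$$
Thus $\mathbb Ef(H)\le2\alpha=\Lambda^{-1+o(1)}$ for all three metrics.

Let $w_k=2$ for clean classes and $w_k=1$ otherwise. By Lemma 9(2), every clean class has recall at least $1-\delta$ under $h^w$. Every class has recall at least $1/g$, from its singleton list. Hence, on $D^\omega$,
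$$\mathrm{acc}(h^w)\ge G(h^w)\ge(1-\delta)g^{-\beta}=1-o(1).\tag{5}$$
The bound for $F$ follows from (4). ∎

**Proof of Theorem 4(a).** Take $\theta=1/2$. Let $\mu^\omega=\sum_y\mathcal L^\omega_y$ and $\mu_k=\mu^\omega(k\in S)$. By Lemma 9(1), $\mu_k$ does not depend on $\omega$. The bound on marginals gives $1\le\mu_k\le1+m/s\le3g$.

Put $Z=\sum_k\mu_k$. Define the list instance $\tilde D^\omega$ by giving probability $\mu^\omega(S)/Z$ to each pair $(S,k)$ with $k\in S$. Given $S$, the label is uniform on $S$, so this instance is exact. Its $r$-view consists of the numbers $\mu^\omega(S\cap R=U)/Z$, which do not depend on $\omega$.

Let $H$ be the method's output on this common view, and choose $\omega$ by Lemma 9(3). On $\tilde D^\omega$ we have $\mathrm{rec}_k(h)=u_k(h)/\mu_k$, where
$$u_k(h)=\sum_{S\ni k}\mu^\omega(S)h_k(S).$$
Let $\bar u(h)$ be the geometric mean of the numbers $u_k(h)$. Then $G(h)$ is proportional to $\bar u(h)$.

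Take $w$ as in the previous proof. Since $\mu^\omega\ge\mathcal L^\omega_k$, the number $u_k(h^w)$ is at least the recall of class $k$ on $D^\omega$. The bound (5) holds for either value of $\theta$, so $\bar u(h^w)\ge1-o(1)$. In particular, on $\tilde D^\omega$,
$$\mathrm{OPT}_G\ge\frac{1-o(1)}{3g}\ge\frac{\Lambda^{-1/2}}4.$$

For any classifier $h$, Lemma 9(2) gives
$$\sum_{k\text{ clean}}u_k(h)=\sum_y\mathbb E_{S\sim\mathcal L_y^\omega}\sum_{\substack{k\in S\\k\text{ clean}}}h_k(S)\le m\big(\mathrm{acc}_\omega(h)+\delta\big).$$
For unclean $k$ we have $u_k(h)/(3g^2)\le1/g$. Divide the at most $\beta m$ unclean terms by $3g^2$ and apply the AM–GM inequality:
$$\bar u(h)\le(3g^2)^\beta\big(\mathrm{acc}_\omega(h)+\delta+1/g\big).$$
By (1), $\mathbb E\,\bar u(H)\le\Lambda^{-1/2+o(1)}$. Dividing by $\bar u(h^w)$ completes the proof. ∎

**Proof of Proposition 5.** We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, §22). Let $X$ be a bounded random vector in $\mathbb Z^a$, and suppose that the differences of its support points generate $\mathbb Z^a$. Then the mass function of a sum of $n$ independent copies is at $\ell_1(\mathbb Z^a)$ distance tending to zero from the Gaussian density with the same mean and covariance.

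Build the family of instances with $2r$ in place of $r$, which divides $\Lambda$ by $4$. Mix every instance with the same small amount of the uniform distribution on pairs $(S,k)$ with $k\in S$. This preserves equality of the $2r$-views, and it preserves balance or exactness. By continuity, it changes the metric values arbitrarily little, uniformly over classifiers.

Let $X$ be the vector of indicators $\mathbf 1\{y=k,\ S\cap R=U\}$ for $k\in U\subseteq R$ and $|R|\le r$. Its mean and covariance are determined by the $2r$-view, and its support is the same for every $\omega$. Translate $X$ by a support point and apply the theorem on the lattice generated by the support differences. The laws of $X_1+\dots+X_n$ for different $\omega$ then approach one another in total variation.

The empirical $r$-view is a function of this sum. For large $n$, the laws of the method's output are therefore arbitrarily close across the finitely many $\omega$. Apply the two proofs above to any one of these laws. ∎

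### A.3 The Matching Methods

Given weights $w$, order the classes by decreasing $w_jb_j$, breaking ties by index. Let $t_j$ be the number of classes ahead of $j$. These ranks form a permutation of $\{0,\dots,m-1\}$, and $h^w$ predicts the class of rank $0$.

**Lemma 10.** *For a polynomial $P$ of degree $n$, the $(n+2)$-view determines $\mathbb E[\mathbf 1\{y=i\}P(t_j)]$ for every $w$. When $i=j$, the $(n+1)$-view suffices.*

*Proof.* Substitute $t_j=\sum_{l\ne j}\mathbf 1\{l\text{ is ahead of }j\}$ and expand. Each term involves only the event $y=i$ and the relative scores of $j$ and at most $n$ other classes. ∎

For an integer $\ell\ge1$, put $\lambda=m/\ell^2$ and define the Fejér polynomial of degree $\ell-1$,
$$W_\ell(t)=\frac{1-\mathrm{Ch}_\ell(1-2t/m)}{2t/\lambda}.$$
For $t=m\sin^2x$ we have
$$W_\ell(t)=\frac{\sin^2\ell x}{\ell^2\sin^2x}=1-\frac2{\ell^2}\sum_{i,j=1}^\ell\sin^2\big((i-j)x\big).$$
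Since $|\sin nx|\le|n\sin x|$ and $\sum_{i,j}(i-j)^2\le\ell^4/6$, it follows that on $[0,m]$
$$\max\{0,\,1-t/(3\lambda)\}\le W_\ell(t)\le\min\{1,\lambda/t\}.\tag{6}$$

For the next two proofs take $\ell=\lceil r/2\rceil$, so that $1\le\lambda\le\min\{m,4\Lambda\}$. Put $\phi=W_\ell^2$, which has degree at most $r-1$. By (6), $\phi(0)=1$, $\phi\ge4/9$ on $[0,\lambda]$, and
$$1\le\Phi:=\sum_{t=0}^{m-1}\phi(t)\le1+\int_0^\infty\min\{1,\lambda^2/t^2\}\,dt\le3\lambda.$$

**Proof of Theorem 3(b).** By Lemma 10, the $r$-view determines
$$v_k(w)=\mathbb E[\phi(t_k)\mid y=k]\ge\mathrm{rec}_k(h^w).$$
Choose $w$ to maximize the metric with $v_k(w)$ in place of the recalls. This maximum is at least $\mathrm{OPT}_f$. Predict class $k$ with probability $\phi(t_k)/\Phi$. The resulting recalls are $v_k(w)/\Phi$. Both metrics are homogeneous of degree one in the recalls, and $\Phi\le12\Lambda$. ∎

**Proof of Theorem 4(b).** Let $\pi_k=\Pr[y=k]$, and draw $\xi$ uniformly from $[1,2]^m$, independently of $(b,y)$. By exactness, $\mathbb E[Y\mid y=k]=\mathbb E[Yb_k/\pi_k]$ for every bounded function $Y$ of $(b,\xi)$.

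*Choosing the weights.* Compute the ranks $t_k$ using the weights $\xi_kw_k/\pi_k$, and put $v_k(w)=\mathbb E[\phi(t_k)\mid y=k]\in[0,1]$. The $r$-view determines these functions. They are continuous: given $y=k$ we have $b_k>0$, so class $k$ is almost surely not tied with another class.

The map $w\mapsto\big(1/(v_k(w)+1/m)\big)_k$ sends $[1/2,m]^m$ to itself. By Brouwer's theorem, the method can choose $w$ with
$$w_k(v_k+1/m)=1\quad\text{for all }k.$$

Put $z_k=w_kb_k/\pi_k$, $A=\{k:t_k\le\lambda\}$, and $\Gamma=\sum_{k\in A}z_k>0$. Then
$$\mathbb E\Gamma\le\tfrac94\sum_k\mathbb E[z_k\phi(t_k)]=\tfrac94\sum_kw_kv_k\le\tfrac94m.\tag{7}$$
If $k\notin A$ and $j\in A$, then $z_j\ge z_k/2$. Since $|A|\ge\lambda$,
$$z_k\le2\Gamma/\lambda\quad\text{for }k\notin A.\tag{8}$$

*The classifier.* Let $h$ draw $\xi$ and then follow one of three rules, each with probability $1/3$:

- predict a uniformly random class;
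- predict $k$ with probability $\phi(t_k)/\Phi$;
- predict $k\in A$ with probability $z_k/\Gamma$.

Write $x_k=w_k\mathrm{rec}_k(h)$. The first two rules and the third rule give, respectively,
$$x_k\ge\frac{w_k}3\Big(\frac1m+\frac{v_k}\Phi\Big)\ge\frac1{9\lambda},\qquad 3x_k\ge\mathbb E\Big[\mathbf 1\{k\in A\}\frac{z_k^2}\Gamma\Big].$$

*Comparison.* Fix any classifier $h^*$ and put $c_k=\mathbb E[h_k^*\Gamma]$. Apply Cauchy–Schwarz on the event $k\in A$ and (8) on its complement:
$$w_k\mathrm{rec}_k(h^*)=\mathbb E[z_kh^*_k]\le\sqrt{3x_kc_k}+2c_k/\lambda.$$
Dividing by $x_k$ gives
$$\frac{\mathrm{rec}_k(h^*)}{\mathrm{rec}_k(h)}\le\sqrt{27\lambda c_k}+18c_k.$$
By (7), the mean of the numbers $c_k$ is at most $9/4$. The AM–GM and Jensen inequalities now yield
$$G(h^*)/G(h)\le\sqrt{243\Lambda}+40.5\le57\sqrt\Lambda.\qquad∎$$

### A.4 Proof of Theorem 6

**Part (a).** The regret is always at most $2$, so we may assume that $L=\lfloor r^2/(144m)\rfloor\ge1$. Put $\ell=\lceil e\sqrt{m/L}\rceil$ and
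$$P(t)=W_\ell(t)^{L+2}\prod_{i=1}^L(1-t/i).$$
Since $L\le m$, the degree of $P$ is at most $L+3e\sqrt{mL}\le10\sqrt{mL}\le r-2$. We have $P(0)=1$ and $P(1)=\dots=P(L)=0$. For integers $L<t<m$, (6) gives
$$|P(t)|\le\Big(\frac L{e^2t}\Big)^{L+2}\Big(\frac{et}L\Big)^L=\frac{L^2e^{-L-4}}{t^2}.$$
Hence
$$\sum_{t=1}^{m-1}|P(t)|\le Le^{-L-4}\le2^{-L}.\tag{9}$$

By Lemma 10, the view determines $\hat{\mathbf C}_{ij}(w)=\mathbb E[\mathbf 1\{y=i\}P(t_j)]$. The ranks form a permutation, so (9) gives $\|\hat{\mathbf C}(w)-\mathbf C^{h^w}\|_1\le2^{-L}$ for every $w$. Extend $f$ to a $1$-Lipschitz function on all matrices, and maximize $f(\hat{\mathbf C}(w))$. The regret is at most $2^{1-L}$.

**Part (b).** We first construct a signed measure $\psi$ on subsets of $\{2,\dots,m\}$ with
$$\psi(\emptyset)=1,\qquad\psi(T\supseteq U)=0\ \text{ for }0\le|U|<r,\qquad Z(\psi):=\sum_T|\psi(T)|(|T|+1)\le e^{O(1+1/\Lambda)}.$$

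If $r>(m-1)/1440$, take $\psi(T)=(-1)^{|T|}$ on the subsets of a fixed $r$-element set. Then $Z(\psi)\le3^r=e^{O(1/\Lambda)}$.

Otherwise let $k=\min\{r,\lfloor(m-1)/(1440r)\rfloor\}\ge1$ and $L=\lceil r/k\rceil=O(1+1/\Lambda)$. Since $kL\le2r$, there is room for $L$ disjoint blocks of size $720k^2$. On one block, apply Lemma 7, with $k$ in place of $r$, to the uniform singleton law $Q$. This gives $\sigma$ with $\|\sigma\|\le1/2$. Put
$$\psi_0=\sigma-Q+\Big(1-\sum_T\sigma(T)\Big)\delta_\emptyset.$$
Then $\psi_0(T\supseteq U)=0$ for $0\le|U|\le k$, $\psi_0(\emptyset)\ge1/2$, and $Z(\psi_0)\le51+3$.

Let $\psi$ be the product of copies of $\psi_0/\psi_0(\emptyset)$ over the blocks. Any $U$ with $|U|<r$ has at most $k$ elements in some block, so $\psi(T\supseteq U)=0$. Since $1+\sum_i|T_i|\le\prod_i(1+|T_i|)$, we have $Z(\psi)\le108^L$.

Now write $Z=Z(\psi)$ and define two list instances $D_\pm$. The list $\{1\}\cup T$ occurs with label $1$ with probability $(|\psi(T)|\pm\psi(T))/Z$, and with each label $j\in T$ with probability $|\psi(T)|/Z$. The vanishing moments of $\psi$ show that both are probability distributions and that their $r$-views agree.

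Averaged over the two instances, the accuracy of any classifier is at most $a=\|\psi\|/Z$. Giving class $1$ the largest weight achieves $a$ on $D_-$. Giving it the smallest weight achieves $a+1/Z$ on $D_+$. The expected regret is therefore at least $1/(2Z)$ on one of them.

**Part (c).** Suppose that $P$ has degree at most $r-1$, $P(0)=1$, and $|P|\le\epsilon<1$ on $\{1,\dots,m-1\}$. Then $\mathbb E[1-P(t_y)]$ is determined by the view and lies between $1-\epsilon$ and $1+\epsilon$ times the error of $h^w$. Minimizing it gives $K(m,r)\le(1+\epsilon)/(1-\epsilon)$.

The choice
$$P(t)=\mathrm{Ch}_{r-1}\Big(\frac{m+1-2t}{m-1}\Big)\Big/\mathrm{Ch}_{r-1}\Big(\frac{m+1}{m-1}\Big)$$
gives $K-1\le(m-1)/(r-1)^2\le4\Lambda$. For $\Lambda\le1/144$, the polynomial in (9) gives $K-1\le2^{2-L}$ with $L\ge1/(288\Lambda)$. These two bounds imply the stated upper bound after adjusting the constants.

For the lower bound, part (b) gives $K-1\ge ce^{-C/\Lambda}$, because the optimal error is at most $1$. This suffices for bounded $\Lambda$.

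For large $\Lambda$, let $s=\lfloor m/2\rfloor$ and take disjoint sets $A,B$ of $s$ classes each. On each, apply Corollary 8 to the uniform singleton law. Draw $y$ uniformly from $A\cup B$ and put $S=\{y\}\cup T$. Here $T$ follows $\mathrm{On}$ on $B$ if $y\in A$, and $\mathrm{Off}$ on $A$ if $y\in B$. Weights favoring $A$ have error at most $4r^2/s$.

Exchanging $A$ and $B$ gives a second instance with the same $r$-view. Each list $\{i,j\}$ with $i\in A$ and $j\in B$ has probability at least $1/(102s^2)$ with label $i$ in the first instance, and with label $j$ in the second. The errors of any classifier on the two instances thus sum to at least $1/102$. Hence $K(m,r)\ge s/(816r^2)=\Omega(\Lambda)$. ∎
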